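# Optimal learning rates for past-to-present mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that any learning problem with a bounded loss can be solved from $n$ identically distributed, dependent observations with excess risk of order $\varepsilon_{\lfloor n/(96m)\rfloor}+\beta(m)$. Here $\varepsilon_l$ is the minimax excess risk of proper schemes for $l$ i.i.d. observations, and $\beta(m)$ is the past-to-present mixing coefficient. No uniform convergence, convexity or stability is assumed. The resulting rates are optimal, and they can fail when the marginals vary.

The proof rests on a generalization inequality that is linear in the relative entropy and needs no margin condition. This inequality also shows that empirical minimization is optimal among proper schemes, up to constants and an additive $L^1$ entropy term.

**Contents.** 1. Introduction. 2. Conventions and first observations. 3. Generalization bounds via the minimax risk. 4. Risk bounds for identically distributed samples. 5. A lower bound for nonstationary samples.

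## 1 Introduction

Our starting point is [Bar22], where error bounds for empirical minimization over a family $\mathcal H$ of losses are proved for independent samples and then carried over to dependent ones. Dependence is measured there, following [BG21], by the *past-to-present* coefficient

$$\beta(m):=\max_t\ \beta(Z_{1:t-m},Z_t).\tag{1.1}$$

This compares the remote past with a single observation, whereas the classical coefficient compares it with the whole future. The difference is substantial: two consecutive observations can jointly encode all the earlier ones while $\beta(2)=0$.

The extension in [Bar22, Lemma 2.1] concerns uniform deviations. However, some problems are learnable although their uniform deviations do not tend to zero, such as stochastic convex optimization in Hilbert space [SSSS10]. We therefore ask:

*If we know only that $\mathcal H$ can be learned from i.i.d. samples at a given rate, how fast can it be learned under a bound on (1.1)?*

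Let $\varepsilon_l$ be the minimax excess risk for $l$ i.i.d. observations, and suppose that the $Z_t$ have a common law. Running an i.i.d. scheme on $Z_m,Z_{2m},\dots,Z_{lm}$ gives, by Berbee's coupling, the bound $\varepsilon_l+l\beta(m)$. Our main result, Theorem 4.1, removes the factor $l$. For $96\,lm\le n$, a different scheme achieves

$$350\,\varepsilon_l+750\,\beta(m).\tag{1.2}$$

Suppose for instance that $\varepsilon_l\le l^{-\alpha}$ with $\alpha\le1$ and that $\beta(m)\le m^{-r}$. The coupling bound is empty unless $l\beta(m)<1$, so it cannot give more than $n^{-\alpha r/(1+r)}$, even at a fixed confidence level. The bound (1.2) gives $n^{-\alpha r/(\alpha+r)}$, which is optimal (Proposition 4.1). For nonstationary samples, the setting of [Bar22], the answer changes: when $\alpha<1/2$, no general bound can improve on $n^{-\alpha r/(1+r)}$ (Theorem 5.1).

Earlier bounds for mixing samples use additional structure. They assume a complexity bound [Yu94, BG21, BN26], a uniformly stable algorithm [MR10], or a stable online algorithm [AD13]. The last work also uses a coefficient of type (1.1). Blanc and Valiant [BV25] make arbitrary algorithms robust to adaptive changes of the sample, at the cost of a polynomial increase in the sample size that also involves the size of the domain. We know of no earlier bound like (1.2) for arbitrary learnable families.

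The main tool is Theorem 3.1. Generalization bounds in terms of a relative entropy $\mathrm{KL}$ are normally of order $\sqrt{\mathrm{KL}/n}$ [XR17]. They improve to $\mathrm{KL}/n$ when the loss is small or a Bernstein condition holds [Cat07, GSZ21]. We show that, for hypotheses with nearly minimal empirical risk, the order $\mathrm{KL}/n$ is always available once the minimax risk is added.

#### Organization of the paper

Section 2 fixes the notation and recalls the coupling. Section 3 proves the generalization inequality and applies it to empirical minimization. Section 4 proves (1.2) and its optimality. Section 5 treats nonstationary samples.

## 2 Conventions and first observations

### 2.1 Notation and setting

***Losses.*** Let $S$ be a Polish space and $\Theta$ a standard Borel space. We consider $\mathcal H=\{h_\theta\}_{\theta\in\Theta}$, where $(\theta,z)\mapsto h_\theta(z)\in[0,1]$ is Borel. As in [Bar22], we assume that every $h_\theta$ is the pointwise limit of a sequence from a fixed countable subfamily.

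***Risks.*** For a finite measure $Q$ on $S$, put

$$Qh_\theta:=\int h_\theta\,dQ,\qquad V(Q):=\inf_\theta Qh_\theta .$$

The functional $V$ is a countable infimum of linear functionals. It is therefore concave, positively homogeneous and superadditive, and it satisfies the conditional Jensen inequality. We write $\hat Q_y$ for the empirical measure of a tuple $y$, and $[k]:=\{1,\dots,k\}$. For a probability $\rho$ on $\Theta$ we write $\rho(f):=\int f\,d\rho$, so that $\rho(Qh)$ is the average risk under $\rho$.

***Schemes.*** A *scheme* is a Markov kernel from samples to $\Theta$. Schemes are thus proper and possibly randomized. An *$(l,\epsilon)$-scheme* is a scheme $A$ such that, for every law $Q$,

$$\mathrm E[Qh_\theta]\le V(Q)+\epsilon\qquad\text{when } Y_{1:l}\sim Q^{\otimes l},\ \theta\sim A(Y_{1:l}).$$

The minimax excess risk $\varepsilon_l$ is the infimum of the $\epsilon$ for which such a scheme exists.

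***Relative entropy.*** For bounded measurable $f$ we use the Donsker–Varadhan inequality

$$\rho(f)\le \mathrm{KL}(\rho|\pi)+\log\pi(e^f),\tag{2.1}$$

which is an equality when $\rho\propto e^f\pi$. The mutual information is $\mathrm{MI}(X;Y):=\mathrm E[\mathrm{KL}(\mathcal L(X|Y)|\mathcal L(X))]$. It is at most the relative entropy of $\mathcal L(X,Y)$ with respect to any product probability. Both quantities satisfy the data processing inequality.

***Mixing.*** With $d_{TV}(Q,Q'):=\sup_F|Q(F)-Q'(F)|$, the coefficient in (1.1) is $\beta(X,Y):=\mathrm E[d_{TV}(\mathcal L(Y|X),\mathcal L(Y))]$.

### 2.2 A remark on coupling

If all the $Z_t$ have law $Q$, then $X_t:=Z_{tm}$ satisfies

$$\mathrm E\big[d_{TV}(\mathcal L(X_t|X_{1:t-1}),Q)\big]\le\eta\qquad\text{for all }t,\tag{2.2}$$

with $\eta=\beta(m)$. Our main theorem uses only this property.

**Lemma 2.1** (Berbee's coupling [Ber79]). *Under (2.2), on an enlarged probability space, there are variables $X_t^*$ with law $Q$ such that $X_t^*$ is independent of $(X_{1:t-1},X^*_{1:t-1})$ and $\mathrm P(X_t\ne X_t^*)\le\eta$.*

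*Proof.* Take i.i.d. uniform variables $U_t$ independent of the sample. Draw $X_t^*$ as a function of $(X_{1:t},U_t)$ so that, given $X_{1:t-1}$, the pair $(X_t,X_t^*)$ is a maximal coupling of $\mathcal L(X_t|X_{1:t-1})$ and $Q$. Conditioning also on $U_{1:t-1}$ does not change the law of this pair. ∎

## 3 Generalization bounds via the minimax risk

This section concerns independent samples. Section 3.1 bounds the bias of the minimal empirical risk by the minimax risk. Section 3.2 proves a generalization inequality in which this bias appears, and Section 3.3 applies it with covering numbers.

### 3.1 The bias of the empirical minimum

For $Y_{1:k}\sim Q^{\otimes k}$ define

$$\Gamma_k(Q):=V(Q)-\mathrm E[V(\hat Q_{Y_{1:k}})]\ge0 .$$

Learnability is shown in [SSSS10] to force $\Gamma_k\to0$, by running a scheme on fewer than $\sqrt k$ of the points. We need a version that loses only constants.

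**Lemma 3.1.** *If an $(l,\epsilon)$-scheme $A$ exists, then $\Gamma_{2l}(Q)\le107\epsilon$ for every $Q$.*

*Proof.* Put $k=2l$, and let $\xi_{1:k}$ be i.i.d. standard exponential variables.

*Step 1: exponential weights.* Fix $y_{1:k}$ and set $v(w):=V(\sum_jw_j\delta_{y_j})$. Let $\mathbf 1$ be the vector of ones and $D:=v(\mathbf 1)-\mathrm E[v(\xi)]\ge0$. We claim that

$$D\le52k\epsilon.\tag{3.1}$$

The vector $W:=\xi/\sum_j\xi_j$ is uniform on the simplex and independent of $\sum_j\xi_j$, so $\mathrm E[v(\xi)]=k\mathrm E[v(W)]$. Given $W$, draw $s$ independent indices with law $W$. Their count vector $N^{(s)}$ is uniform among the nonnegative integer vectors with sum $s$. The conditional mean of $W$ given the draws is $W^{(s)}=(\mathbf 1+N^{(s)})/(k+s)$.

Put $b_s:=\mathrm E[v(W^{(s)})]-\mathrm E[v(W)]$. Jensen's inequality gives $b_s\le D/k$. If $s\ge l$, let $\theta$ be the output of $A$ on the first $l$ sampled points. Then

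$$\mathrm E[v(W^{(s)})]\le \mathrm E\Big[\sum_jW_j^{(s)}h_\theta(y_j)\Big]=\mathrm E\Big[\sum_jW_jh_\theta(y_j)\Big]\le \mathrm E[v(W)]+\epsilon,$$

so $b_s\le\epsilon$.

Now let $G_j:=\lfloor12\xi_j\rfloor$ and $R:=\sum_jG_j$. The $G_j$ are i.i.d. geometric, so given $R=s$ the vector $G$ has the law of $N^{(s)}$. The fractional parts of $12\xi$ are independent of $G$ and have a decreasing density, hence a mean $c\le1/2$. Thus $\mathrm E[12\xi|G]=G+c\mathbf 1$ and $\mathrm E[R]=(12-c)k$. By homogeneity,

$$\mathrm E[v(\mathbf 1+G)]=(13-c)\mathrm E[v(\xi)]+\mathrm E[(k+R)b_R].$$

By superadditivity and Jensen's inequality,

$$\mathrm E[v(\mathbf 1+G)]\ge(1-c)v(\mathbf 1)+\mathrm E[v(G+c\mathbf 1)]\ge(1-c)v(\mathbf 1)+12\mathrm E[v(\xi)].$$

Comparing these two displays gives

$$\tfrac12D\le \mathrm E[(k+R)b_R]\le13k\epsilon+\tfrac32D\,\mathrm P(R<l).$$

If $R<l$, more than half of the $G_j$ vanish. Since $\mathrm P(G_j=0)\le1/12$, Markov's inequality gives $\mathrm P(R<l)\le1/6$. This proves (3.1).

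*Step 2: a contraction.* Let $Y=Y_{1:k}\sim Q^{\otimes k}$ be independent of $\xi$, write $\Gamma=\Gamma_k(Q)$, and define

$$\varphi(t):=V(Q)-\mathrm E\big[V(t\hat Q_{Y_{1:l}}+(1-t)Q)\big],\qquad 0\le t\le 1.$$

This function is convex and $\varphi(0)=0$.

Run $A$ on $Y_{I_1},\dots,Y_{I_l}$, where the indices are i.i.d. uniform on $[k]$. Let $J$ be an $l$-element set containing these indices and determined by them. The output $\theta$ does not use the observations outside $J$, so

$$\mathrm E[V(\hat Q_Y)]+\epsilon\ge \mathrm E[\hat Q_Yh_\theta]=\mathrm E\big[(\tfrac12\hat Q_{Y_J}+\tfrac12Q)h_\theta\big]\ge V(Q)-\varphi(\tfrac12).$$

Hence $\Gamma\le\varphi(1/2)+\epsilon$.

Next let $J'$ index the $l$ largest weights $\xi_j$. Given $(J',Y_{J'})$, the measure $k^{-1}\sum_j\xi_j\delta_{Y_j}$ has mean $a\hat Q_{Y_{J'}}+(1-a)Q$, where $ka=\mathrm E[\sum_{j\in J'}\xi_j]$. Split the weights into $l$ pairs. The larger member of each pair has mean $3/2$, so $a\ge3/4$. Jensen's inequality and (3.1) give $\varphi(a)\le\Gamma+52\epsilon$. By convexity,

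$$\Gamma\le\epsilon+\frac{\varphi(a)}{2a}\le\epsilon+\tfrac23(\Gamma+52\epsilon),$$

which gives $\Gamma\le107\epsilon$. ∎

### 3.2 A bound that is linear in the relative entropy

Dividing the sample size by eight more than doubles the standard deviation of an empirical mean. The next proof turns this into an exact comparison of log-partition functions, using Lindeberg's replacement method (see [Cha06]).

**Theorem 3.1.** *Let $Y=Y_{1:8k}$ have independent components with laws $Q_i$ and average law $\bar Q$. Form $Y^\circ=Y^\circ_{1:k}$ by choosing, independently and uniformly, one observation from each consecutive group of eight. Let $\pi$ be a fixed probability on $\Theta$. Then every random probability $\rho$ on $\Theta$ satisfies*

$$\mathrm E[\rho(\bar Qh)]\le2\mathrm E[\rho(\hat Q_Yh)]-\mathrm E[V(\hat Q_{Y^\circ})]+\frac9k\mathrm E[\mathrm{KL}(\rho|\pi)].\tag{3.2}$$

*In particular, if all $Q_i=Q$, $k=2l$, and an $(l,\epsilon)$-scheme exists, then*

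$$\mathrm E[\rho(Qh)]-V(Q)\le2\big(\mathrm E[\rho(\hat Q_Yh)]-V(Q)\big)+107\epsilon+\frac9k\mathrm E[\mathrm{KL}(\rho|\pi)].\tag{3.3}$$

*Proof.* If $\nu$ is a probability on $\Theta$ and $\sup u-\inf u\le a$, then

$$\tfrac12e^{-a}\operatorname{Var}_\nu(u)\le\log\nu(e^u)-\nu(u)\le\tfrac12e^{a}\operatorname{Var}_\nu(u).\tag{3.4}$$

Indeed, the second derivative of $t\mapsto\log\nu(e^{tu})$ is the variance of $u$ under the tilted measure. For $t\in[0,1]$, the density of that measure with respect to $\nu$ lies in $[e^{-a},e^a]$.

Let $G_b$ be the $b$-th group of indices and $\bar Q_b$ its average law. Define random functions of $\theta$ by

$$d_i:=Q_ih-h(Y_i),\qquad u_b:=\frac1{36}\sum_{i\in G_b}d_i,\qquad u_b^\circ:=\frac19\big(\bar Q_bh-h(Y_b^\circ)\big).$$

They are centered for each $\theta$, and $|u_b|\le2/9$, $|u_b^\circ|\le1/9$.

Fix $\nu$ and put $\sigma^2:=\sum_{i\in G_b}\mathrm E[\operatorname{Var}_\nu(d_i)]$. Independence and centering give

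$$\mathrm E[\operatorname{Var}_\nu(u_b)]=\frac{\sigma^2}{1296},\qquad 
\mathrm E[\operatorname{Var}_\nu(u_b^\circ)]=\frac1{648}\sum_{i\in G_b}\mathrm E[\operatorname{Var}_\nu(d_i+\bar Q_bh-Q_ih)]\ge\frac{\sigma^2}{648}.$$

Since $e^{4/9+2/9}<2$, it follows from (3.4) that

$$\mathrm E[\log\nu(e^{u_b})]\le \mathrm E[\log\nu(e^{u_b^\circ})].\tag{3.5}$$

In $\mathrm E[\log\pi(\exp(-\frac k9\bar Qh+\sum_bu_b))]$, replace each $u_b$ by $u_b^\circ$ in turn. At each step, condition on the other groups and apply (3.5), with $\nu$ equal to $\pi$ tilted by the remaining terms. The expectation never decreases, so

$$\mathrm E\Big[\log\pi\big(e^{\frac k9(\bar Qh-2\hat Q_Yh)}\big)\Big]\le \mathrm E\Big[\log\pi\big(e^{-\frac k9\hat Q_{Y^\circ}h}\big)\Big]\le-\frac k9\mathrm E[V(\hat Q_{Y^\circ})].$$

Now (2.1) gives (3.2). In the i.i.d. case $Y^\circ\sim Q^{\otimes k}$, and (3.3) follows from Lemma 3.1. ∎

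### 3.3 Covering numbers and empirical minimization

Let $\mathcal N_1(\mathcal H,z_{1:n},\tau)$ be the covering number of $\mathcal H$ in $L^1(\hat Q_{z_{1:n}})$ at radius $\tau$, taken to be measurable as in [Bar22]. The following consequence is not needed later.

**Corollary 3.1.** *Let $n=16l$ and $Z=Z_{1:n}\sim Q^{\otimes n}$. For every measurable empirical minimizer $\hat\theta$ and every $\tau>0$,*

$$\mathrm E[Qh_{\hat\theta}]-V(Q)\le214\,\varepsilon_l+12\tau+\frac{288}n\mathrm E[\log\mathcal N_1(\mathcal H,Z,\tau)].$$

*Proof.* Take independent rows $Y_+,Y_-\sim Q^{\otimes n}$. For each $i$, let an independent fair sign decide which of the two $i$-th entries is $Z_i$, and call the other one $Z_i'$. Given the rows, the $Z_i$ are independent with average law $\bar Q=(\hat Q_Z+\hat Q_{Z'})/2$.

Intersect the cells of minimal $\tau$-coverings for the two rows. This partitions $\mathcal H$ into at most $\mathcal N_1(\mathcal H,Y_+,\tau)\,\mathcal N_1(\mathcal H,Y_-,\tau)$ cells of $L^1(\bar Q)$-diameter at most $2\tau$. Let $\pi$ be uniform on a set of representatives, and let $\rho$ be the point mass at the representative of $\hat\theta$.

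Apply (3.2) given the rows, with $k=2l$. Since $|\bar Q-2\hat Q_Z|\le3\bar Q$, passing from the representative to $\hat\theta$ costs at most $6\tau$. Integration and Lemma 3.1 yield

$$\mathrm E[(\bar Q-2\hat Q_Z)h_{\hat\theta}]\le-V(Q)+107\varepsilon_l+6\tau+\frac{18}k\mathrm E[\log\mathcal N_1(\mathcal H,Z,\tau)].$$

The left side equals $\frac12\mathrm E[Qh_{\hat\theta}]-\frac32\mathrm E[V(\hat Q_Z)]$, and $\mathrm E[V(\hat Q_Z)]\le V(Q)$. ∎

**Remark 3.1.** In [Bar22], the entropy enters linearly for least squares and through a square root for general losses. Corollary 3.1 shows that the linear term suffices for every bounded loss once the minimax risk is added. For Lipschitz convex losses on the unit ball of $\mathbb R^d$, it gives $O(n^{-1/2}+d\log n/n)$. This is the expectation form of the theorem of Carmon, Livni and Yehudayoff [CLY24].

## 4 Risk bounds for identically distributed samples

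Lemma 2.1 presents a dependent sample as an i.i.d. sample with a few altered entries. Section 4.1 defines a scheme that looks for subsamples avoiding those entries. Section 4.2 shows that such subsamples produce good hypotheses, although they are not i.i.d. The risk bound and its optimality follow in Sections 4.3 and 4.4.

### 4.1 The scheme and further notation

Fix an $(l,\epsilon)$-scheme $A$, and put $k=2l$ and $M=40k$. Given $X_{1:96l}=X_{1:48k}$, proceed as follows.

1. Let $\pi$ be the law, given the sample, of the output of $A$ on $X_{I_1},\dots,X_{I_l}$, where the indices are i.i.d. uniform on $[M]$.
2. Draw $\hat\theta$ from

$$\hat\rho(d\theta)\propto\exp\Big(-\frac1{36}\sum_{t=M+1}^{48k}h_\theta(X_t)\Big)\pi(d\theta).\tag{4.1}$$

Generating candidates from subsamples and validating them is a familiar device; see for instance [HKLM22].

### 4.2 Deletions that depend on the sample

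**Lemma 4.1.** *Let $Y=Y_{1:M}\sim Q^{\otimes M}$. Let $C\subset[M]$ be a random set, depending on $Y$ in any way, such that $B:=M-|C|$ satisfies $B\le M/2$ and $\mathrm E[B]\le\eta M$. Draw $I_{1:l}$ independently and uniformly from $C$, and let $\theta\sim A(Y_{I_1},\dots,Y_{I_l})$. Then*

$$\mathrm E[Qh_\theta]-V(Q)\le121\epsilon+366\eta.$$

*Proof.* By drawing unused indices uniformly from $C$, complete $\{I_1,\dots,I_l\}$ to a set $J$ of size $k$. Then draw $8k$ further unused indices, forming a tuple $T$. We use $Y_T$ as a test sample.

*Step 1: a coupling.* Suppose that, given $(Y,C)$, $K$ is a uniform $s$-tuple of distinct elements of $C$, with $s\le M/2$. Then the law of $Y_K$ can be coupled with $Q^{\otimes s}$ so that the expected fraction of unequal entries is at most $\eta$.

To see this, draw a uniform tuple $K'$ of distinct elements of $[M]$, independently of $(Y,C)$. Replace its entries outside $C$ by uniformly chosen unused elements of $C$. By symmetry, the result has the conditional law of $K$. Moreover $Y_{K'}\sim Q^{\otimes s}$, and each entry is replaced with probability at most $\eta$.

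This applies to $T$, and to $J$ listed in random order.

*Step 2: the test loss.* Put $v:=V(\hat Q_{Y_C})$ and $v':=\mathrm E[V(\hat Q_{Y_J})|Y,C]$, so that $v'\le v$. Given $(Y,C)$, the input of $A$ is i.i.d. with law $\hat Q_{Y_C}$. The total loss of $\theta$ on $C$ therefore has conditional mean at most $|C|(v+\epsilon)$. Its total loss on $J$ has conditional mean at least $kv'$. Each entry of $T$ is uniform on $C\setminus J$, and $|C|\ge20k$, so

$$\mathrm E[\hat Q_{Y_T}h_\theta|Y,C]\le\frac{|C|(v+\epsilon)-kv'}{|C|-k}\le v+\frac{20\epsilon+v-v'}{19}.$$

Since $d_{TV}(\hat Q_{Y_C},\hat Q_Y)\le B/M$, we have $\mathrm E[v]\le V(Q)+\eta$. Step 1 and Lemma 3.1 give $\mathrm E[v']\ge V(Q)-107\epsilon-\eta$. Therefore

$$\mathrm E[\hat Q_{Y_T}h_\theta]\le V(Q)+7\epsilon+2\eta.\tag{4.2}$$

*Step 3: information.* Consider a reference experiment with the same $(Y,C)$, in which all indices are drawn from $[M]$ instead of $C$. There the indices are independent of $Y$, and $T$ avoids $I_{1:l}$. Hence $(\theta,Y_T)$ has a product law in the reference experiment.

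Both experiments make at most $10k$ draws. Each actual draw is uniform on a set of at least $11k$ indices, and the corresponding reference draw is uniform on a superset with $B$ more elements. Given $(Y,C)$, the likelihood ratio of the draws is thus at most $(1+B/(11k))^{10k}\le e^B$. By data processing,

$$\mathrm{MI}(\theta;Y_T)\le \mathrm E[B]\le40k\eta.$$

*Step 4: conclusion.* Use the coupling of Step 1 to generate $Y'\sim Q^{\otimes 8k}$ from $Y_T$, conditionally independently of $\theta$. By data processing and (4.2),

$$\mathrm{MI}(\theta;Y')\le40k\eta,\qquad \mathrm E[\hat Q_{Y'}h_\theta]\le V(Q)+7\epsilon+3\eta.$$

Apply (3.3) to the sample $Y'$, with fixed probability $\mathcal L(\theta)$ and random probability $\mathcal L(\theta|Y')$. The excess risk is at most $2(7\epsilon+3\eta)+107\epsilon+360\eta$. ∎

### 4.3 The excess risk of the scheme

**Theorem 4.1.** *If $X_{1:96l}$ satisfies (2.2), then the output of (4.1) satisfies*

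$$\mathrm E[Qh_{\hat\theta}]-V(Q)\le349\,\epsilon+749\,\eta.\tag{4.3}$$

*In particular, if the components of $Z_{1:n}$ have law $Q$ and $96\,lm\le n$, the scheme applied to $X_t=Z_{tm}$ has excess risk at most $349\epsilon+749\beta(m)$.*

*Proof.* Take $X^*$ from Lemma 2.1 and put $\mathcal F:=\sigma(X_{1:M},X^*_{1:M})$. Let $\hat Q$ and $\hat Q^*$ be the empirical measures of the last $8k$ entries of $X$ and $X^*$. These entries of $X^*$ are i.i.d. and independent of $\mathcal F$, and $\mathrm E[d_{TV}(\hat Q,\hat Q^*)]\le\eta$.

Let $B_0$ count the $t\le M$ with $X_t\ne X_t^*$. The event $\Omega_0:=\{B_0\le M/2\}$ fails with probability at most $2\eta$. Define $C:=\{t\le M:X_t=X_t^*\}$ on $\Omega_0$, and $C:=[M]$ otherwise. Let $\rho_C$ be the conditional law, given $(Y,C)$, of the output in Lemma 4.1 with $Y=X^*_{1:M}$.

On $\Omega_0$, all the indices defining $\pi$ fall in $C$ with probability $(1-B_0/M)^l$. Thus $\pi\ge(1-B_0/M)^l\rho_C$, and

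$$\mathrm{KL}(\rho_C|\pi)\le-l\log(1-B_0/M)\le kB_0/M.$$

Set $\rho^\circ:=\rho_C$ on $\Omega_0$ and $\rho^\circ:=\pi$ otherwise. This random probability is $\mathcal F$-measurable. By the last display and Lemma 4.1,

$$\mathrm E[\mathrm{KL}(\rho^\circ|\pi)]\le k\eta,\qquad \mathrm E[\rho^\circ(Qh)]\le V(Q)+121\epsilon+368\eta.$$

By (2.1), $\hat\rho$ minimizes $\Phi(\rho):=2\rho(\hat Qh)+\frac9k\mathrm{KL}(\rho|\pi)$. Replacing $\hat Q$ by $\hat Q^*$, which is independent of $\rho^\circ$, we obtain

$$\mathrm E[\Phi(\hat\rho)]\le \mathrm E[\Phi(\rho^\circ)]\le2\mathrm E[\rho^\circ(Qh)]+2\eta+9\eta\le2V(Q)+242\epsilon+747\eta.$$

Finally, apply (3.3) to $X^*_{M+1:48k}$ given $\mathcal F$, and replace $\hat Q^*$ by $\hat Q$:

$$\mathrm E[\hat\rho(Qh)]\le \mathrm E[\Phi(\hat\rho)]+2\eta-V(Q)+107\epsilon\le V(Q)+349\epsilon+749\eta.\qquad∎$$

### 4.4 Remarks on Theorem 4.1

The scheme does not use the value of $\eta$. Since the excess risk is nonnegative, dividing the right side of (4.3) by $\delta$ gives a bound with confidence $1-\delta$. The constants are not optimized, and we make no claim of computational efficiency.

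Suppose that $\varepsilon_j\le j^{-\alpha}$ for all $j$, with $0<\alpha\le1$. Choosing $m\asymp n^{\alpha/(\alpha+r)}$ and $m=\lceil\log_rn\rceil$ respectively gives the rates

$$n^{-\alpha r/(\alpha+r)}\quad\text{if }\beta(j)\le j^{-r}\ (r>0),\qquad 
\Big(\frac{\log n}n\Big)^\alpha\quad\text{if }\beta(j)\le r^{-j}\ (r>1).\tag{4.4}$$

Neither can be improved uniformly over such families, even for least squares over a convex set.

**Proposition 4.1.** *Let $k\ge2$ and $m\ge1$ be integers, and let $1/k\le\gamma\le1/2$. There are a family with $\varepsilon_j\le24\gamma\min(1,k/j)$ for all $j$, and a set of laws for $Z_{1:km}$, each with equal marginals and $\beta(j)\le2\gamma\mathbb 1_{\{j<m\}}$, on which every scheme has worst-case excess risk at least $\gamma/16$.*

*Proof.* Let $d=\lceil2\gamma k\rceil\le3\gamma k$ and $S=\{-d,\dots,d\}$. Take $\mathcal H=\{g^2:g\in\mathcal G\}$, where $\mathcal G$ is the convex set of $g:S\to[0,1]$ such that, for some $t\in[0,1]$,

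$$g(0)=\sqrt\gamma\,t,\qquad g(i)+g(-i)=1-t\quad(1\le i\le d).$$

The choice $t=1$ shows that $\varepsilon_j\le\gamma$. Next let $\hat g$ and $\tilde g$ minimize the empirical and true risks for an i.i.d. sample of size $j$. Write $\mathcal E=Q(\hat g^2-\tilde g^2)$, and let $\chi^2$ be the chi-squared divergence of the empirical law $\hat Q$ from $Q$. Convexity gives $Q(\hat g-\tilde g)^2\le\mathcal E$, so by the Cauchy–Schwarz inequality

$$\mathcal E\le(Q-\hat Q)(\hat g^2-\tilde g^2)\le2\sqrt{\chi^2\mathcal E}.$$

Hence $\mathrm E[\mathcal E]\le4\mathrm E[\chi^2]\le8d/j$, which proves the bound on $\varepsilon_j$.

For $\omega\in\{-1,1\}^d$ let $Q_\omega=(1-\gamma)\delta_0+\frac\gamma d\sum_i\delta_{\omega_ii}$. Then $V(Q_\omega)=0$. Form the sample by repeating each of $k$ independent draws from $Q_\omega$ exactly $m$ times. Its coefficients vanish for $j\ge m$, and otherwise are at most $1-\sum_zQ_\omega(z)^2\le2\gamma$.

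Take $\omega$ uniform, and let $U$ be the fraction of pairs $\{i,-i\}$ that are not observed. Then $\mathrm E[U]\ge1-k\gamma/d\ge1/2$. Given the sample, the signs of the unobserved pairs remain uniform. Any output thus has conditional risk at least

$$(1-\gamma)\gamma t^2+\gamma U(1-t)^2/4\ge\gamma U/8.\qquad∎$$

To match (4.4), divide the losses by $24$ and take $\gamma=k^{-\alpha}$, so that $\varepsilon_j\le j^{-\alpha}$. Take $m=\lfloor(2\gamma)^{-1/r}\rfloor$ in the first case and $m=\lfloor\log_r(1/(2\gamma))\rfloor$ in the second. For large $n$, choose the least admissible $k$ with $km\ge n$ and keep the first $n$ observations. The hard family depends on $n$.

## 5 A lower bound for nonstationary samples

When the marginals vary, we measure risk under their average $\bar Q$, as in [Bar22]. Late observations can then no longer test a hypothesis against the early marginals, so the validation step (4.1) loses its justification. We show that no other scheme restores the bound.

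The construction combines secret sharing [Sha79] with the random missing coordinates used in [SSSS10] to defeat empirical minimization.

**Theorem 5.1.** *For $0<\alpha<1/2$ there is $c_\alpha>0$ with the following property. For all integers $k\ge20$ and $m\ge1$, there are a finite family with $\varepsilon_j\le j^{-\alpha}$ for all $j$, and a set of laws for $Z_{1:2km}$ with*

$$\beta(j)\le(2/k)\mathbb 1_{\{j<m\}},$$

*such that every scheme satisfies $\mathrm E[\bar Qh_{\hat\theta}]-V(\bar Q)\ge c_\alpha k^{-\alpha}$ under one of them.*

*Proof. Step 1: the family.* Let $\mathbb F$ be a field with $q\ge3$ elements and let $\gamma\in(0,1]$; both are chosen below. A *share* is a pair $(x,y)\in\mathbb F^2$ with $x\ne0$. A *line* is a set $\{(x,ax+c):x\ne0\}$, and $c$ is its *intercept*. Two distinct shares lie on at most one line.

A parameter is a tuple $\theta_{1:k}$, each component of which is empty, a single share, or a line. An observation is either a pair $(b,w)$, with $b\in[k]$ and $w$ a share, or a set $z\subset[k]\times\mathbb F$. Define

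$$h_\theta(b,w):=\gamma\mathbb 1_{\{w\notin\theta_b\}}.$$

Put $h_\theta(z):=\gamma$ if some $\theta_b$ is a line whose intercept $c$ satisfies $(b,c)\in z$, and $h_\theta(z):=0$ otherwise.

*Step 2: the i.i.d. rate.* Take $2j$ i.i.d. observations, and suppose that the first $j$ contain $n_b$ shares with label $b$. As candidates for component $b$, allow the empty set, these shares, and the lines through two distinct ones. The number of candidate parameters is at most $\prod_b(1+n_b)^2\le(1+j/k)^{2k}$.

Fix $\theta$ and define a candidate $\theta'$ as follows. If $\theta_b$ contains two distinct observed shares with label $b$, keep it. Otherwise, reduce it to the observed shares with label $b$ that it contains. Then $h_{\theta'}\le h_\theta$, except at pairs $(b,w)$ with $w\in\theta_b\setminus\theta_b'$. Among any $j+1$ observations, at most two per label are exceptional when left out. By exchangeability, $\mathrm E[Qh_{\theta'}]\le Qh_\theta+2\gamma k/j$.

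Minimize the empirical risk over the candidates on the other $j$ observations. Hoeffding's maximal inequality gives

$$\varepsilon_{2j}\le\gamma\Big(\frac{2k}j+\sqrt{\frac kj\log\Big(1+\frac jk\Big)}\Big).$$

Also $\varepsilon_j\le\gamma$, and $\varepsilon_j$ is nonincreasing. Since $\alpha<1/2$, it follows that $\varepsilon_j\le C_\alpha\gamma(k/j)^\alpha$ for some $C_\alpha\ge1$ independent of $k$ and $q$. We set $\gamma=k^{-\alpha}/C_\alpha$.

*Step 3: the samples.* Each law is indexed by lines $L_{1:k}$, with intercepts $c_{1:k}$. The first $km$ observations are independent uniform subsets of $([k]\times\mathbb F)\setminus\{(b,c_b):b\in[k]\}$.

Let $D_b$ be the set of $c$ such that $(b,c)$ belongs to none of these subsets. It contains $c_b$, and it contains each other element independently with probability $2^{-km}$. Choose $q$ so large that $\min_b|D_b|\ge2$ with probability at least $9/10$.

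Let $e_{1:k}$ be independent Bernoulli variables with mean $1/k$. If $e_b=0$, set $L_b'=L_b$. If $e_b=1$, draw $L_b'$ afresh, with uniform slope and an independent intercept uniform on $D_b$. The remaining observations form $k$ consecutive blocks of length $m$. Block $b$ consists of pairs $(b,w)$, with $w$ drawn independently and uniformly from $L_b'$.

One share from a line with uniform slope is uniform among all shares, whatever the intercept. Each observation in a block is therefore independent of everything before that block, so $\beta(j)=0$ for $j\ge m$.

Given any part of the past, the law of a share in block $b$ is within total variation $\mathrm P(e_b=1|\text{past})$ of the uniform law on $L_b$. Its marginal is within $1/k$ of that law. Hence $\beta(j)\le2/k$ for all $j$. Finally, $\theta=L_{1:k}$ shows that $V(\bar Q)\le\gamma/(2k)$.

*Step 4: the lower bound.* Choose $L_{1:k}$ independently and uniformly, and reveal $L'_{1:k}$ to the scheme. Given the first $km$ observations, the $L_b$ are independent, with uniform slopes and intercepts uniform on $D_b$. This is also the law of the replacement lines.

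Consequently, given the sample, $L'_{1:k}$ and the output $\hat\theta$, the pairs $(e_b,L_b)$ are independent and each $e_b$ still has mean $1/k$. The intercepts of $L_b$ and $L_b'$ differ with conditional probability $(1-1/|D_b|)/k$.

Work on the event $\min_b|D_b|\ge2$, and let $s$ count the $b$ with $\hat\theta_b=L_b'$. At least one of these $s$ lines has a wrong intercept with conditional probability at least $1-(1-1/(2k))^s\ge s/(3k)$. In that case a fresh subset incurs loss $\gamma$ with probability at least $1/2$.

For each of the other $k-s$ labels, $L_b=L_b'$ with conditional probability at least $1-1/k$, and then $\hat\theta_b$ contains at most one share of $L_b$. The conditional risk on such a block is at least

$$\gamma(1-1/k)^2\big(1-1/(q-1)\big)\ge\gamma/6.$$

The conditional risk under $\bar Q$ is therefore at least

$$\frac12\cdot\frac{\gamma s}{6k}+\frac12\cdot\frac{\gamma(k-s)}{6k}=\frac\gamma{12}.$$

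So the average excess risk is at least $\frac9{10}\cdot\frac\gamma{12}-\frac\gamma{2k}\ge\frac\gamma{20}$. ∎

**Remark 5.1.** Take $m=\lfloor(k/2)^{1/r}\rfloor$ and $n=2km$. Then $\beta(j)\le j^{-r}$, and the lower bound has order $n^{-\alpha r/(1+r)}$, which is polynomially larger than (4.4). Since the losses are at most $\gamma$, the excess risk exceeds $\gamma/40$ with probability at least $1/40$.

**Remark 5.2.** For $r<1$, this exponent is attained at every fixed confidence level, for arbitrary marginals. Assume $\varepsilon_j\le j^{-\alpha}$ and $\beta(j)\le j^{-r}$. Draw $l$ indices independently and uniformly from $[n]$, and let $G_i$ be the distance from the $i$-th index to the nearest other one. Then $\mathrm P(G_i\le t)\le l(2t+1)/n$.

Decoupling the selected observations in time order shows that their joint law differs from $\bar Q^{\otimes l}$ in total variation by at most

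$$\sum_{i=1}^l\mathrm E[\min(1,G_i^{-r})]\le\frac{l}{1-r}\Big(\frac{3l}n\Big)^r.$$

For $l=\lfloor cn^{r/(1+r)}\rfloor$ with $c=c(r,\delta)$ small, this is at most $\delta/2$. By Markov's inequality, an $(l,2l^{-\alpha})$-scheme applied to these observations has excess risk at most $4l^{-\alpha}/\delta$ with probability at least $1-\delta$. We have not proved a matching nonstationary upper bound for $r\ge1$.
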